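# Schrödinger Bridges on Molecular Graphs: Transport Cost and Alignment without Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridges between graph distributions are used to transform molecules with few edits. Current practice reads the bridge as entropic transport for the graph edit distance (GED) and aligns vertices by an NP-hard graph matching step. We examine both choices on large bounded-degree planar graphs and, more generally, on hyperfinite classes. First, we show that the cost of the bridge is not GED: summing over permutations gives a leading-order rebate for each retained fragment. With the standard marginal prior, the bridge minimizes the number of ring closures. If moving one bond has likelihood of order $n^{-\gamma}$ with $\gamma>1$, the bridge approximates GED transport within the sharp factor $\gamma/(\gamma-1)$. Second, we prove that Iterative Markovian Fitting (IMF) performs graph matching by itself. For arbitrary marginals and any symmetric initial coupling, all but polynomially many iterates align their endpoints within the same sharp factor, up to an additive $\varepsilon n$. The proof rests on a general inequality: the entropy drop of a Markov projection dominates a Dirichlet form on alignments.

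## 1 Introduction

A model that turns one molecule into another has to decide which target to produce and which atom becomes which. The Schrödinger Bridge (SB) makes both decisions through one variational problem, by selecting the process closest to a reference process among those with prescribed endpoint laws (Léonard, 2014). Iterative Markovian Fitting (IMF) approaches the SB by repeated bridge matching (Peluchetti, 2023; Shi et al., 2023).

Kim et al. (2025) brought IMF to graphs, with a reference process that resamples atoms and bonds independently. The likelihood of an unlabeled target is then a sum over vertex permutations. They argue that the best permutation dominates this sum, conclude that the bridge is entropic transport for the graph edit distance (GED), and add a quadratic assignment solver to the algorithm (their Section 4.3 and Appendices D.2 and D.6). Yet their ablation finds that training without the solver reaches similar edit costs after more iterations (their Appendix F.2.1).

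This leaves two questions. What does a graph bridge optimize? And can IMF, which contains no combinatorial search, find a good alignment among $n!$ candidates? A qualitative convergence theorem answers neither.

We answer both for large sparse graphs. The reference process is measured by an exponent $\gamma$, defined so that deleting one bond and inserting a specified other bond has likelihood of order $n^{-\gamma}$. At a fixed noise level, the uniform prior has $\gamma=0$ and the marginal prior of Vignac et al. (2023) has $\gamma=1$.

Our contributions are as follows:

- We determine the permutation-summed likelihood to leading order for all bounded-degree graphs (Theorem 4.1). Its cost is the edit cost minus the number of extra fragments.
- We identify what the bridge does (Theorem 5.1). It discards almost all bonds at $\gamma=0$, preserves as many rings as possible under the marginal prior, and approximates GED transport within $\gamma/(\gamma-1)$ for $\gamma>1$.
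- We prove that IMF without graph matching aligns its endpoints within this factor in polynomially many iterations (Theorem 5.2). It aligns them as well as the exact bridge in subexponentially many.
- We show that the factor is optimal, and that keeping only the best permutation can reverse the pairing of graphs (Proposition 5.4).

## 2 Related Works

**Schrödinger Bridge Problem.** Kim et al. (2025) and Ksenofontov & Korotin (2025) proved convergence of IMF on finite spaces. Sokolov & Korotin (2025) obtained a geometric rate in discrete time. Their rate depends on the smallest marginal probability, which is $n^{-\Omega(n)}$ for randomly labeled connected graphs of bounded degree. Gentiloni Silveri et al. (2025) gave rates for strongly or weakly log-concave Euclidean marginals and long horizons. None of these results addresses alignment.

**Alignment in Generative Models.** Klein et al. (2023) align training pairs before flow matching. Piening & Wald (2026) separate alignment within a pair from the choice of pairs, and relate both to transport on a quotient space. Li et al. (2026) study when a Markov projection preserves a prescribed pairing of graphs. To our knowledge, no earlier work proves that repeated projection produces an alignment.

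**Sparse Graphs and Local Search.** Expanding a permutation-summed likelihood in subgraph counts is familiar from correlation testing (Mao et al., 2024). Cutting hyperfinite graphs into small pieces and matching equal pieces is due to Newman & Sohler (2013). Separators also underlie the local search analyses of Mustafa & Ray (2010) and Chan & Har-Peled (2012). We therefore do not claim that an additive approximation scheme for GED on these graphs is new; what is new is that IMF implements one. The principle that a small Dirichlet form can certify a good solution before mixing comes from Liu et al. (2024).

## 3 Theoretical Background

### 3.1 Stochastic process over graphs

A labeled graph $x$ on $[n]$ has an atom type $x_i$ at each vertex and a bond type $x_e$ at each pair, with $x_e=0$ meaning no bond. Both alphabets are fixed and finite. Vertices and pairs are called *sites*, and $E(x)$ is the set of bonds. Permutations act by $(\sigma x)_{\sigma i}=x_i$, and an unlabeled graph $\mathcal G$ is an orbit.

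For an edge set $F$, let $k(F)$ be the number of components of $([n],F)$. Its number of independent rings is $\operatorname{cyc}(F)=|F|-n+k(F)$. We write $k(x)$ and $\operatorname{cyc}(x)$ when $F=E(x)$.

The reference process $\mathbb Q$ is that of Kim et al. (2025). During the time interval $[0,1]$, sites are independently redrawn from a prior $\mathbf m$ at a common rate. If $\alpha$ is the probability of no redraw, the endpoint kernel is

$$Q(x,y)=\prod_{\text{sites }s}P(x_s,y_s),\qquad P(u,v)=\alpha\mathbf 1_{u=v}+(1-\alpha)\mathbf m(v).$$

Let $t_*$ be a time at which the probability of no redraw equals $\sqrt\alpha$. The kernels from $0$ to $t_*$ and from $t_*$ to $1$ coincide, and we call them $R$.

We assume that $\alpha$, the atom prior masses and $\mathbf m(0)$ are bounded below. We also assume that, for constants $0\le a\le b$,

$$1-\alpha\asymp n^{-a},\qquad (1-\alpha)\mathbf m(v)\asymp n^{-b}\quad\text{for each bond type }v\ne0 .$$

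Set $\gamma=a+b$. The uniform prior has $b=a$. The marginal prior of data with $\Theta(n)$ bonds has $b=a+1$. A fixed noise level means $a=0$.

### 3.2 Edit costs

**Definition 3.1.** (Edit Script) Let $H=H(x,y)=E(x)\cap E(y)$. The script that turns $x$ into $y$ while retaining the bonds $F\subseteq H$ has cost

$$c_F(x,y)=a\,\#\{i:x_i\ne y_i\}+a|E(x)\setminus F|+b|E(y)\setminus F|+b\,\#\{e\in F:x_e\ne y_e\}.$$

Put $c=c_H$, so that $c\le c_F$. The *corrected cost* is $\ell(x,y)=c(x,y)-k(H)+k(y)$. For $\theta\in[0,1]$, define

$$D_\theta(\mathcal G,\mathcal G')=\min_{x\in\mathcal G,\ y\in\mathcal G',\ F\subseteq H(x,y)}\big\{c_F(x,y)-\theta\,(k(F)-k(y))\big\}.$$

Thus $D_0$ is the GED with the costs of the reference process. In $D_1$, an insertion that joins two fragments is one unit cheaper than an insertion that closes a ring. We write $D_\theta(x,y)$ for the value on the orbits of $x$ and $y$.

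**Definition 3.2.** (Hyperfinite Class) A class $\mathcal C$ of graphs of maximum degree at most $\Delta$ is *hyperfinite* if the following holds. For every $\eta>0$ there is $L$ such that each $n$-vertex member splits into components of at most $L$ vertices after deleting at most $\eta n$ bonds.

Bounded-degree planar graphs form such a class (Lipton & Tarjan, 1980). So do bounded-degree graphs excluding a fixed minor (Alon et al., 1990). Throughout, $\mathcal C$ is hyperfinite and $\Delta\ge2$.

### 3.3 Schrödinger Bridge and Iterative Markovian Fitting

Let $\Gamma,\Xi$ be arbitrary laws on the $n$-vertex members of $\mathcal C$, with uniformly random labels. The static bridge $\pi^*$ minimizes $\sum\pi\log(\pi/Q)$ over their couplings. It has the form $\pi^*(x,y)=\varphi(x)\psi(y)Q(x,y)$, with potentials unique up to a scalar. Let $\mathrm{OT}_\theta$ be the minimum of $\mathbb E D_\theta$ over couplings.

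A coupling is *symmetric* if $\pi(\sigma x,\sigma y)=\pi(x,y)$ for all $\sigma$. The independent coupling is an example. IMF starts from a symmetric coupling $\pi_0$ and repeats

$$\Lambda_j=\pi_j\,\mathbb Q_{\cdot|0,1},\qquad M_j=\text{Markov projection of }\Lambda_j,\qquad \pi_{j+1}=(M_j)_{0,1}.$$

Here $\Lambda_j$ is the mixture of reference bridges with endpoint law $\pi_j$. The projections are exact, and no graph matching is performed. Both projections commute with relabeling, so every $\pi_j$ is symmetric.

We use three facts from Kim et al. (2025, Theorem 3.3 and Appendix B.5). Each $\pi_j$ couples $\Gamma$ and $\Xi$. For fixed $n$, we have $\pi_j\to\pi^*$. Finally, with $\mathbb P^{\rm SB}=\pi^*\mathbb Q_{\cdot|0,1}$,

$$D_{\rm KL}(\Lambda_j\|\mathbb P^{\rm SB})=\delta_j+D_{\rm KL}(M_j\|\mathbb P^{\rm SB}),\qquad \delta_j:=D_{\rm KL}(\Lambda_j\|M_j).\tag{1}$$

## 4 Methods

We develop three tools: a count of permutations, an inequality for Markov projections, and a statistic that detects poor alignments. All proofs are in Appendix A.

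### 4.1 Summing over graph permutations

The kernel between unlabeled graphs is $\tilde Q(\mathcal G'|\mathcal G)=\sum_{y\in\mathcal G'}Q(x,y)$, for any $x\in\mathcal G$. Let $q_n=P(0,0)^{\binom n2}$.

**Theorem 4.1.** (Cost of the Graph Kernel) *Uniformly over graphs of maximum degree at most $\Delta$,*

$$-\log\tilde Q(\mathcal G'|\mathcal G)=-\log q_n+D_1(\mathcal G,\mathcal G')\log n+O(n\log\log n).$$

The largest single term of the sum gives the same formula with $D_0$ in place of $D_1$. The two differ because small fragments of the same shape can be permuted freely, and this gains a factor of about $n$ per fragment.

### 4.2 Markov projection under symmetry

For a subgroup $K\le S_n$, define

$$Q_K(x,y)=\sum_z\min_{\rho\in K}R(\rho x,z)\,\min_{\rho\in K}R(z,\rho y).$$

**Theorem 4.2.** (Symmetry Inequality) *Let $\pi$ be a symmetric coupling, $\Lambda$ its bridge mixture, and $g=\sqrt{\pi/Q}$. For every Markov path measure $M$ and every subgroup $K$,*

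$$\frac1{2|K|}\sum_{\tau\in K}\sum_{x,y}Q_K(x,y)\big(g(x,y)-g(x,\tau y)\big)^2\le D_{\rm KL}(\Lambda\|M).$$

Symmetry of $\pi$ concerns relabeling both endpoints together. The inequality controls relabeling only one of them, which changes the alignment. So IMF can stall only when its alignments are nearly in equilibrium under local rearrangements. The proof applies to any finite symmetry group of the reference process.

### 4.3 Exchange moves

Let $S_U$ be the group of permutations supported on $U\subseteq[n]$. Let $k(x[U])$ and $k(H[U])$ count the components of the subgraphs induced on $U$. For an integer $1\le N\le n$ and $p=N/n$, put

$$\omega_U(x,y)=p^{k(x[U])}N^{-k(H(x,y)[U])},\qquad 
\Psi_N(x,y)=\sum_{|U|\le4N}\omega_U(x,y)\sum_{\tau\in S_U}n^{c(x,y)-c(x,\tau y)}.$$

This statistic adds up the likelihood gains of all small rearrangements. The weight $\omega_U$ compensates for the number of ways to undo a rearrangement.

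**Proposition 4.3.** (Poor Alignments Have Many Improvements) *Fix $\theta\in[0,1)$ and $\varepsilon>0$. For every sufficiently large constant $N_0$ there is $C$ such that the following holds with $N=\lceil N_0n^\theta\rceil$. For all $n\ge C$ and all $x,y\in\mathcal C$,*

$$\Psi_N(x,y)\ge e^{-CN}\,n^{\,p(\ell(x,y)-D_\theta(x,y))-\varepsilon N/2}.$$

**Proposition 4.4.** (Nearly Markov Mixtures Have Few Improvements) *For every symmetric coupling $\pi$ on $\mathcal C\times\mathcal C$, with bridge mixture $\Lambda$, and every Markov path measure $M$,*

$$\mathbb E_\pi\Psi_N\le e^{CN}+n^{CN}D_{\rm KL}(\Lambda\|M).$$

## 5 Results and Discussions

### 5.1 Transport cost of the bridge

**Theorem 5.1.** (What the Bridge Optimizes) *The following hold uniformly in $\Gamma$ and $\Xi$, with expectations under $\pi^*$.*

1. *$\mathbb E\ell=\mathbb ED_1+o(n)=\mathrm{OT}_1+o(n)$.*
2. *If $\gamma>1$, then $\mathbb Ec\le\frac{\gamma}{\gamma-1}\mathrm{OT}_0+o(n)$.*
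3. *Let $(a,b)=(0,1)$, and let $H_=$ be the set of bonds with the same type in $x$ and $y$. Then $\pi^*$ maximizes $\mathbb E\operatorname{cyc}(H_=)$ among all couplings, up to $o(n)$.*
4. *If $\gamma<1/\Delta$, or if $\gamma<1$ and $\mathcal C$ consists of forests, then $\mathbb E|H|=o(n)$.*

Part 3 covers the marginal prior at fixed noise, where only rings count at leading order. Part 4 covers the uniform prior at fixed noise, and it holds even when source and target are the same molecule. To recover GED transport for all marginals in this limit, the noise level must vanish faster than every power of $n$.

### 5.2 Graph matching by Iterative Markovian Fitting

**Theorem 5.2.** (IMF Aligns Graphs) *Fix $\varepsilon\in(0,1)$ and $\theta\in[0,1)$. There is $C$ such that the following holds for all $n\ge C$, all $\Gamma,\Xi$ and every symmetric $\pi_0$. In each part, the inequality holds with probability at least $1-1/n$ over $(x,y)\sim\pi_j$.*

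1. *For all but at most $n^{Cn^\theta}$ indices $j$,*
$$\ell(x,y)\le D_\theta(x,y)+\varepsilon n .$$
2. *If $\gamma>1$, then for all but at most $n^{C}$ indices $j$,*
$$c(x,y)\le\frac{\gamma}{\gamma-1}\,D_0(x,y)+\varepsilon n .$$
3. *For all but at most $\exp(n^{1-\varepsilon/3})$ indices $j$,*
$$\ell(x,y)\le D_1(x,y)+\varepsilon n .$$

In part 2, the left side is the cost of the edit that the model actually produces. The right side involves the minimum over all $n!$ alignments. Taking $\gamma\ge1+1/\varepsilon$ makes IMF an approximation scheme for graph matching, with cost at most $(1+\varepsilon)D_0+\varepsilon n$.

Under the marginal prior at fixed noise, part 1 with $\theta=0$ gives a polynomial guarantee for rings. The number of ring closures is at most the optimal edit cost plus $\varepsilon n$.

The theorem extends from alignment to transport when the marginals are concentrated. Call a sequence of laws *self-averaging* if two independent samples have expected unit-cost GED $o(n)$. Linear copolymers with independent, identically distributed monomers are an example, since one can cut them into long blocks and match equal blocks.

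**Corollary 5.3.** (GED Transport without Matching) *Let $\gamma>1$, and let $\Gamma,\Xi$ be self-averaging. For every $\varepsilon>0$ there is $C$ such that, for large $n$, all but $n^C$ iterates satisfy $\mathbb E_{\pi_j}c\le\frac\gamma{\gamma-1}\mathrm{OT}_0+\varepsilon n$.*

### 5.3 Sharpness

**Proposition 5.4.** (Rings against Side Chains) *Let $\gamma\ge1$, and read $\gamma/(\gamma-1)$ as $\infty$ when $\gamma=1$.*

1. *There are marginals, each uniform on two planar graphs of maximum degree at most $4$, with the following property. The bridge on unlabeled graphs and the entropic plan for the kernel $\max_{y\in\mathcal G'}Q(x,y)$ have total variation distance tending to $1$.*
2. *For every $\lambda<\gamma/(\gamma-1)$, there are arbitrarily large bounded-degree planar graphs $\mathcal G,\mathcal G'$ with $D_0(\mathcal G,\mathcal G')=\Theta(n)$ whose bridge has $\mathbb E_{\pi^*}c\ge\lambda D_0(\mathcal G,\mathcal G')$.*

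Since $\pi_j\to\pi^*$, part 2 shows that the factor is optimal in both Theorem 5.1 and Theorem 5.2.

## 6 Discussion

On large molecular graphs, the Schrödinger bridge favors rings over other bonds by an amount that can be computed, and IMF aligns vertices without a matching solver. The second fact gives a mechanism for the ablation of Kim et al. (2025).

The results have limits. They are asymptotic and make no numerical prediction for molecules of a few dozen atoms. The exponent in Theorem 5.2 grows quickly as $\varepsilon$ decreases, and we count exact projections, not training time. For marginals that are not self-averaging, the theorem controls the alignment within each pair but not the choice of pairs. We do not know whether IMF from the independent coupling attains $D_1$ in polynomially many iterations.

## A Propositions and proofs

### A.1 Notations

Constants $C$ may change from line to line. They may depend on the alphabets, the constants of Section 3.1, the class $\mathcal C$, and on $\varepsilon,\theta,N_0$. They never depend on $n$, the marginals or the coupling. Endpoint graphs $x,y$ have maximum degree at most $\Delta$, while intermediate graphs $z$ are arbitrary.

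Each factor $P(x_s,y_s)$ is within a constant factor of $n$ raised to minus the contribution of site $s$ to $c$. Only $O(n)$ sites carry an atom or a bond of $x$ or $y$. Hence

$$Q(x,y)=q_n\,e^{O(n)}\,n^{-c(x,y)}.\tag{2}$$

A permutation $\tau\in S_U$ changes $y$ in at most $(2\Delta+1)|U|$ sites, so

$$Q(x,\tau y)/Q(x,y)=e^{O(|U|)}\,n^{c(x,y)-c(x,\tau y)}.\tag{3}$$

Since $1-\sqrt\alpha\ge(1-\alpha)/2$, each site factor of $R$ lies in $[n^{-b}/C,1]$. The same count of changed sites therefore gives

$$Q_{S_U}(x,y)\ge n^{-C|U|}Q(x,y).\tag{4}$$

For $F\subseteq H(x,y)$, we have $k(F)\ge\max\{k(x),k(y)\}$. Deleting a bond creates at most one component, so $k(H)\le k(x)+|E(x)\setminus H|$, and likewise for $y$. If $\gamma>0$, set $\kappa=(a\,k(x)+b\,k(y))/\gamma$. Then

$$\kappa\le k(F),\qquad k(H)\le\kappa+c(x,y)/\gamma.\tag{5}$$

### A.2 Proof of Theorem 4.1

**Lemma A.1.** (Counting Maps) *Let $F,F'$ be graphs on the same $r$ vertices, with maximum degree at most $\Delta$.*

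1. *At most $r^{k(F)}\Delta^r$ permutations map the edges of $F$ into those of $F'$.*
2. *If $r=n$ and the vertices and edges of $F$ are colored from a fixed finite set, then $\log|\operatorname{Aut}F|=k(F)\log n+O(n\log\log n)$.*

*Proof.* Root a spanning tree in each component of $F$. A root has at most $r$ possible images. Every other vertex has at most $\Delta$, given the image of its parent. This proves part 1 and the upper bound in part 2.

For the lower bound, consider the $k'\ge k(F)-n/\log n$ components with at most $\log n$ vertices. Let $m_t$ be the multiplicities of their isomorphism types. Then $|\operatorname{Aut}F|\ge\prod_t m_t!$.

The quotient $k'!/\prod_t m_t!$ counts the distinct orderings of these types. There are at most $2^n$ sequences of component sizes, and at most $(Cs)^{\Delta s}$ types of size $s$. So the quotient is at most $2^n(C\log n)^{\Delta n}$. Finally, $k'!\ge n^{k'}e^{-n}$. ∎

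*Proof of Theorem 4.1.* Fix $x\in\mathcal G$, and write $k(\mathcal G')$ for the number of components of $\mathcal G'$. For each $F\subseteq E(x)$, Lemma A.1 gives

$$\#\{y\in\mathcal G':H(x,y)=F\}\le\frac{n^{k(F)}\Delta^n}{|\operatorname{Aut}\mathcal G'|}=n^{k(F)-k(\mathcal G')}e^{O(n\log\log n)}.$$

There are at most $2^{\Delta n}$ choices of $F$. By (2), for every real $s$,

$$\sum_{y\in\mathcal G':\ \ell(x,y)\ge s}Q(x,y)\le q_n\,e^{O(n\log\log n)}\,n^{-s}.\tag{6}$$

Since $\ell\ge D_1$, taking $s=D_1$ bounds $\tilde Q$ from above.

For the lower bound, let $(y,F)$ attain $D_1$. Color the vertices and the edges of $F$ by their types in $y$. For each color-preserving automorphism $\rho$ of $F$, the graph $\rho y$ agrees with $y$ on all vertices and on $F$. Hence

$$c(x,\rho y)\le c_F(x,\rho y)=c_F(x,y).$$

The graphs $\rho y$ take at least $|\operatorname{Aut}F|/|\operatorname{Aut}\mathcal G'|$ distinct values. Lemma A.1 and (2) now give the matching bound. ∎

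### A.3 Proof of Theorem 4.2

Under $\Lambda$, the triple $(X_0,X_{t_*},X_1)$ has law $R(x,z)R(z,y)g(x,y)^2$. Since $M$ is Markov and $R>0$, its law under $M$ can be written as $R(x,z)R(z,y)u_z(x)^2v_z(y)^2$ with $u_z,v_z\ge0$. Data processing and the bound $D_{\rm KL}(\mu\|\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$ give

$$D_{\rm KL}(\Lambda\|M)\ge\sum_{x,y,z}R(x,z)R(z,y)\big(g(x,y)-u_z(x)v_z(y)\big)^2.$$

Replace the two factors $R$ by their minima over $K$. The resulting weights are unchanged when $K$ acts on $x$ or on $y$ separately. We may therefore replace the square by its average

$$\frac1{|K|^2}\sum_{\rho,\rho'\in K}\big(g(\rho x,\rho'y)-u_z(\rho x)v_z(\rho'y)\big)^2.\tag{7}$$

By symmetry, the matrix $A_{\rho\rho'}=g(\rho x,\rho'y)$ equals $g(x,\rho^{-1}\rho'y)$. It is nonnegative, and all its row and column sums equal $\sum_{\tau\in K}g(x,\tau y)$. This number is therefore its operator norm.

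The squared Frobenius distance from $A$ to any matrix of rank at most one is at least $\|A\|_F^2-\|A\|_{\rm op}^2$. So (7) is at least

$$\frac1{|K|}\sum_\tau g(x,\tau y)^2-\Big(\frac1{|K|}\sum_\tau g(x,\tau y)\Big)^2=\frac1{2|K|^2}\sum_{\rho,\tau\in K}\big(g(x,\rho y)-g(x,\tau\rho y)\big)^2 .$$

Sum over $z$, and substitute $y$ for $\rho y$ using $Q_K(x,\rho y)=Q_K(x,y)$. ∎

### A.4 Proof of Proposition 4.3

It is convenient to work with the score

$$W_F(x,y)=a\,\#\{i:x_i=y_i\}+\sum_{e\in F}\big(a+b\mathbf 1_{x_e=y_e}\big),\qquad W=W_H .$$

It satisfies $c_F=an+a|E(x)|+b|E(y)|-W_F$. Fix $x,y$. Choose $\sigma$ and $F\subseteq H(x,\sigma y)$ attaining $D_\theta$, and put $G=W_F(x,\sigma y)-W(x,y)$. Then

$$\ell-D_\theta=G-k(H)+\theta k(F)+(1-\theta)k(y).\tag{8}$$

Let $\eta\in(0,1)$ be a constant chosen at the end. In this proof, the constants in $O(\eta N)$ depend only on $a,b,\Delta$.

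**Step 1: fragments.** Delete at most $\eta n$ bonds from each of $x$ and $y$ so that all components have at most $L$ vertices. Call these components *clusters*.

Let $H^\circ$ consist of the edges of $H$ deleted from neither graph. Its components are the *old fragments*. Each lies in one cluster of $x$ and in one cluster of $y$. Call a vertex *damaged* if it meets an edge of $H\setminus H^\circ$. At most $4\eta n$ vertices are damaged.

Let $F^\circ$ consist of the edges $e\in F$ such that $e$ was not deleted from $x$ and $\sigma^{-1}e$ was not deleted from $y$. Its components are the *new fragments*. A new fragment $A$ lies in one cluster of $x$, and its *preimage* $\sigma^{-1}A$ lies in one cluster of $y$.

Color the vertices and edges of old fragments by their pairs of types in $(x,y)$. Color those of new fragments by their pairs of types in $(x,\sigma y)$. There are at most $r$ colored isomorphism types $t$, where $r$ depends only on $L$ and the alphabets. Each type has a score $0\le w_t\le(a+\gamma\Delta)L$.

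Let $o_t$ and $\nu_t$ be the numbers of old and new fragments of type $t$. Then

$$\sum_t(\nu_t-o_t)w_t\ge G-2\gamma\eta n,\qquad k(H)\le\sum_to_t\le k(H)+2\eta n,\qquad \sum_t\nu_t\ge k(F).\tag{9}$$

**Step 2: sampling.** Select every cluster of $x$ and every cluster of $y$ independently with probability $p$. Let $S$ and $T$ be the unions of the selected clusters of $x$ and $y$, and let $s_1,s_2$ be the numbers of these clusters. Consider the following counts:

- for each type, the old fragments in $S$ and the old fragments in $T$;
- for each type, the new fragments in $S$ and the preimages in $T$;
- the damaged vertices in $S$ and in $T$;
- the numbers $s_1$ and $s_2$.

Each count is a sum of independent contributions from the clusters of one graph, and a cluster contributes at most its size. So each variance is at most $pLn=LN$. Also $\mathbb E|S\cap T|=pN=o(N)$.

Put $\xi=\eta/(rL)$. Call $(S,T)$ *typical* if all these counts are within $\xi N$ of their means and $|S\cap T|\le\xi N$. For large $N_0$ and $n$, the Chebyshev and Markov inequalities show that $(S,T)$ is typical with probability at least $1/2$. A given pair has probability at most $p^{s_1+s_2}$, so

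$$\sum_{(S,T)\text{ typical}}p^{s_1+s_2}\ge\tfrac12.\tag{10}$$

Fix a typical pair, and put $U=S\cup T$. Both $S$ and $T$ are unions of old fragments. Each therefore has at most $N+rL\xi N\le2N$ vertices, and $|U|\le4N$.

**Step 3: the exchange.** Put

$$o_t'=\max\{0,\lceil po_t-2\xi N\rceil\},\qquad \nu_t'=\max\{0,\lceil p\nu_t-2\xi N\rceil\}.$$

For each type $t$, typicality allows us to choose:

- $\nu'_t$ new fragments inside $S\setminus T$, and $\nu_t'$ preimages inside $T\setminus S$;
- $o'_t$ old fragments inside $S\setminus T$, and $o'_t$ old fragments inside $T\setminus S$.

Pair the two lists in each item arbitrarily. Send each chosen preimage to its partner by $\sigma$ followed by a color-preserving isomorphism. Send each chosen old fragment in $S\setminus T$ to its partner by a color-preserving isomorphism. These maps have disjoint domains and disjoint ranges, so they extend to some $\tau\in S_U$.

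Different pairings give different $\tau$. Using $m!\ge N^me^{-N}$ and (9), the number of permutations obtained is at least

$$\prod_to'_t!\,\nu'_t!\ \ge\ e^{-2rN}N^{p(k(H)+k(F))}\,n^{-O(\eta N)}.\tag{11}$$

The score is a sum of nonnegative site terms, and $\tau$ does not affect sites disjoint from $U$. Before the exchange, the sites meeting $U$ belong to old fragments in $S$ or $T$, or are edges at damaged vertices, or score zero. Together they contribute at most $2p\sum_to_tw_t+O(\eta N)$.

After the exchange, the pair $(x,\tau y)$ displays type $t$ on each chosen new fragment in $S\setminus T$ and on each chosen old fragment in $T\setminus S$. So the sites meeting $U$ contribute at least $\sum_t(\nu_t'+o_t')w_t$. By (9),

$$c(x,y)-c(x,\tau y)=W(x,\tau y)-W(x,y)\ge pG-O(\eta N).\tag{12}$$

**Step 4: the weight.** The set $U$ is covered by the selected clusters of $x$ and the old fragments in $T$, all of which are connected in $x$. It is also covered by the old fragments in $S$ and $T$, all of which are connected in $H$. Hence

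$$k(x[U])\le s_1+pk(H)+O(\eta N),\qquad k(H[U])\le2pk(H)+O(\eta N).$$

Since $y$ has at least $k(y)$ clusters, $s_2\ge pk(y)-\xi N$. Using $p\ge1/n$ and $N\le n$, we obtain

$$\omega_U\ge p^{s_1+s_2}\,p^{p(k(H)-k(y))}\,N^{-2pk(H)}\,n^{-O(\eta N)}.\tag{13}$$

A given $U$ arises from at most $3^{4N}$ pairs $(S,T)$. Combining (10)–(13) gives

$$\Psi_N\ge e^{-CN}\,p^{p(k(H)-k(y))}\,N^{p(k(F)-k(H))}\,n^{pG-O(\eta N)}.$$

Now $N\asymp n^\theta$ and $p\asymp n^{\theta-1}$, and the exponents of $p$ and $N$ have absolute value at most $N$. By (8), the right side is at least $e^{-CN}n^{p(\ell-D_\theta)-O(\eta N)}$. Choose $\eta$ so that the last error term is at most $\varepsilon N/2$. ∎

### A.5 Proof of Proposition 4.4

Write $\pi=Qg^2$. By (3),

$$\mathbb E_\pi\Psi_N\le e^{CN}\sum_{|U|\le4N}\ \sum_{\tau\in S_U}\ \sum_{x,y\in\mathcal C}\omega_U(x,y)\,Q(x,\tau y)\,g(x,y)^2 .$$

We split the sum using

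$$g(x,y)^2\le2g(x,\tau y)^2+2\big(g(x,y)-g(x,\tau y)\big)^2.$$

For the squared differences, use $\omega_U\le1$ and substitute $y'=\tau y$. By Theorem 4.2 and (4), each pair $(U,\tau)$ contributes at most $n^{CN}D_{\rm KL}(\Lambda\|M)$. There are at most $n^{CN}$ such pairs.

After the same substitution, the remaining terms sum to twice

$$\sum_{x,y'}\pi(x,y')\sum_{|U|\le4N}p^{k(x[U])}\sum_{\tau\in S_U}N^{-k(H(x,\tau^{-1}y')[U])}.$$

In the innermost sum, group the permutations by the graph $J=H(x,\tau^{-1}y')[U]$. There are at most $2^{\Delta|U|}$ choices of $J$. By Lemma A.1, at most $(4N)^{k(J)}\Delta^{|U|}$ permutations give a particular $J$. The innermost sum is therefore at most $e^{CN}$.

It remains to sum over $U$. The graph $x$ has at most $n\Delta^{2s}$ connected vertex sets $B$ of size $s$, because each is traced by a walk of length $2(s-1)$. A set $U$ is determined by the components of $x[U]$. With $\lambda=1/(2\Delta^2)$,

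$$\sum_{|U|\le4N}p^{k(x[U])}\le\lambda^{-4N}\prod_B\big(1+p\lambda^{|B|}\big)\le\lambda^{-4N}\exp\Big(pn\sum_{s\ge1}2^{-s}\Big)=\lambda^{-4N}e^N.\qquad∎$$

### A.6 Proof of Theorem 5.1

*Part 1.* The potentials are unique up to a scalar, so relabeling multiplies $\varphi$ by a positive character of $S_n$. Such a character is trivial. Thus $\varphi$ and $\psi$ are constant on orbits.

Given $x$ and the orbit of $y$, the conditional law of $y$ is therefore proportional to $Q(x,y)$. By (6) and Theorem 4.1, for every fixed $\varepsilon>0$,

$$\pi^*(\ell\ge D_1+\varepsilon n)\le e^{O(n\log\log n)}n^{-\varepsilon n}.$$

Since $\ell\ge D_1$ and both are $O(n)$, we get $\mathbb E\ell=\mathbb ED_1+o(n)$.

The law of the two orbits equals $\tilde Q$ times a function of each orbit. It therefore minimizes $\sum\nu\log(\nu/\tilde Q)$ over couplings $\nu$ of the unlabeled marginals.

The class $\mathcal C$ has $e^{o(n\log n)}$ unlabeled members on $n$ vertices. Indeed, for each $\eta$ there are $e^{O_\eta(n)}$ unlabeled graphs with components of size at most $L$, and at most $(Cn^2)^{\eta n}$ ways to restore the deleted bonds. Every $\nu$ thus has entropy $o(n\log n)$. Theorem 4.1 now gives $\mathbb ED_1=\mathrm{OT}_1+o(n)$.

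*Part 2.* By (5),

$$(1-1/\gamma)\,c\le\ell+\kappa-k(y),\qquad D_1+\kappa-k(y)\le D_0 .$$

The expectation of $\kappa-k(y)$ is the same under all couplings. The claim follows from part 1.

*Part 3.* For $(a,b)=(0,1)$,

$$c_F-k(F)+k(y)=\operatorname{cyc}(y)-\operatorname{cyc}(F)+\#\{e\in F:x_e\ne y_e\}.$$

Removing an edge lowers $\operatorname{cyc}$ by at most one. It follows that $\ell\ge\operatorname{cyc}(y)-\operatorname{cyc}(H_=)$. Taking $F=H_=$ shows that $\operatorname{cyc}(y)-\operatorname{cyc}(H_=)\ge D_1$. The expectation of this middle quantity is thus at least $\mathrm{OT}_1$ under every coupling. By part 1, it is at most $\mathrm{OT}_1+o(n)$ under $\pi^*$.

*Part 4.* The choice $F=\emptyset$ gives $D_1\le c+\gamma|H|-n+k(y)$. Hence

$$\ell-D_1\ge n-k(H)-\gamma|H|.$$

We always have $n-k(H)\ge|H|/\Delta$, and $n-k(H)=|H|$ for forests. Apply part 1. ∎

### A.7 Proof of Theorem 5.2 and Corollary 5.3

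The left side of (1) equals $D_{\rm KL}(\pi_j\|\pi^*)$. The last term of (1) is at least $D_{\rm KL}(\pi_{j+1}\|\pi^*)$, by data processing. Hence $\sum_j\delta_j\le D_{\rm KL}(\pi_0\|\pi^*)$.

By the form of $\pi^*$, this divergence equals

$$\sum\pi_0\log(\pi_0/Q)-\sum\pi^*\log(\pi^*/Q).$$

There are $n^{O(n)}$ labeled graphs of bounded degree. By (2), both sums are therefore $-\log q_n+O(n\log n)$. So

$$\sum_j\delta_j\le Cn\log n.\tag{14}$$

*Part 1.* Take $N_0\ge8/\varepsilon$ large enough for Proposition 4.3, and let $C_1$ be the constant of Proposition 4.4. Call $j$ *good* if $\delta_j\le n^{-C_1N}$. By (14), at most $n^{Cn^\theta}$ indices are not good.

For a good index, $\mathbb E_{\pi_j}\Psi_N\le e^{C_1N}+1$. On the event $\ell>D_\theta+\varepsilon n$, Proposition 4.3 gives $\Psi_N\ge e^{-CN}n^{\varepsilon N/2}$. By Markov's inequality, for large $n$,

$$\pi_j(\ell>D_\theta+\varepsilon n)\le e^{CN}n^{-\varepsilon N/2}\le n^{-\varepsilon N/4}\le n^{-2}.\tag{15}$$

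*Part 2.* Take $\theta=0$. The site kernels are reversible with respect to $\mathbf m$. Reversing time therefore turns $\Lambda_j$ into the bridge mixture of the transposed coupling, for a reference process with the same $\alpha$ and $\mathbf m$. The reversal of $M_j$ is Markov, and $\delta_j$ is unchanged. So (15) also holds with $x$ and $y$ exchanged.

The difference $c(x,y)-c(y,x)=(b-a)(|E(y)|-|E(x)|)$ does not depend on labels. Hence $c-D_0$ is symmetric in its arguments. The two versions of (15) together give, with probability at least $1-2n^{-2}$,

$$c(x,y)-k(H)+\max\{k(x),k(y)\}\le D_0(x,y)+\varepsilon n.$$

By (5), the left side is at least $(1-1/\gamma)c$. Rescale $\varepsilon$.

*Part 3.* We have $D_\theta\le D_1+(1-\theta)n$. Apply part 1 with $\theta=1-\varepsilon/2$ and accuracy $\varepsilon/2$. For large $n$, $n^{Cn^\theta}\le\exp(n^{1-\varepsilon/3})$. ∎

*Proof of Corollary 5.3.* By self-averaging, each marginal has a fixed graph at expected unit-cost GED $o(n)$ from its samples. Changing one site changes $D_0$ by at most $b$. So $\mathbb ED_0=\mathrm{OT}_0+o(n)$ under every coupling. Take expectations in part 2 of Theorem 5.2, using $c=O(n)$ on the exceptional event. ∎

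### A.8 Proof of Proposition 5.4

Both constructions use one atom type and one bond type. The minimum defining $D_\theta$ then amounts to maximizing $\gamma|F|+\theta k(F)$. Since $\gamma\ge1\ge\theta$, this quantity does not decrease when an edge is added to $F$.

*Part 1.* Let $v=\lfloor n/12\rfloor$ and $u=\lfloor\beta v\rfloor$, where $(\gamma-1)/\gamma<\beta<1$. Let $\mathcal G_{00}$ be a path on $\lceil n/2\rceil$ vertices together with isolated vertices. Construct three further graphs:

- $\mathcal G_{10}$ adds $u$ chords that close disjoint hexagons along the path;
- $\mathcal G_{01}$ attaches $v$ of the isolated vertices as leaves at distinct path vertices;
- $\mathcal G_{11}$ does both.

Take $\Gamma$ uniform on $\{\mathcal G_{10},\mathcal G_{01}\}$ and $\Xi$ uniform on $\{\mathcal G_{00},\mathcal G_{11}\}$. In every source–target pair, one graph contains the other, so it is optimal to retain the smaller one. This gives

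$$D_\theta(\mathcal G_{10},\mathcal G_{00})+D_\theta(\mathcal G_{01},\mathcal G_{11})=\gamma u,\qquad D_\theta(\mathcal G_{10},\mathcal G_{11})+D_\theta(\mathcal G_{01},\mathcal G_{00})=(\gamma-\theta)v.$$

The first pairing is cheaper by $\Theta(n)$ at $\theta=0$. The second is cheaper by $\Theta(n)$ at $\theta=1$.

A $2\times2$ entropic plan has the same cross-ratio as its kernel. By (2), the best-permutation plan concentrates on the first pairing. By Theorem 4.1, the bridge concentrates on the second.

*Part 2.* Fix integers $2\le u\le v$ with $h:=\gamma u-(\gamma-1)v>0$. A *unit* consists of a hub, $u$ disjoint paths of length two starting at the hub, and $v$ isolated vertices. A unit is *closed* if the far ends of the paths are also joined to the hub. It is *leafy* if its isolated vertices are joined to the hub.

Let $\mathcal G$ consist of $m$ units that are only closed and $m$ that are only leafy. Let $\mathcal G'$ consist of $m$ plain units and $m$ that are both closed and leafy. Each graph has $e=(5u+v)m$ bonds and $um$ rings.

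For labelings $x,y$, let $\mu$ be the number of vertices that are hubs of closed units in both graphs. In $y$, every vertex other than a closed hub has degree at most $u$ and lies in at most one triangle. In $x$, there are $2um$ bonds away from hubs, closed hubs have degree $2u$, and leafy hubs have degree $u+v$. At most $m-\mu$ leafy hubs of $x$ are closed hubs of $y$. All cycles of $x$ are edge-disjoint triangles through closed hubs. Therefore

$$e-|H|\ge v\mu+u(m-\mu),\qquad \operatorname{cyc}(H)\le u\mu+m.$$

Here

$$c=\gamma(e-|H|),\qquad \ell=(\gamma-1)(e-|H|)+um-\operatorname{cyc}(H).$$

Matching whole units with $\mu=0$ attains the lower bound on $c$, so $D_0=\gamma um$. Matching whole units with $\mu=m$ gives $D_1\le(\gamma-1)vm$. For every labeling, the bounds above give

$$\ell\ge(\gamma-1)vm+h(m-\mu)-m.$$

By Theorem 5.1, $\mathbb E_{\pi^*}(m-\mu)\le m/h+o(m)$ as $m\to\infty$. Hence

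$$\mathbb E_{\pi^*}c\ \ge\ \gamma v\,\mathbb E_{\pi^*}\mu\ \ge\ \frac vu\Big(1-\frac1h-o(1)\Big)D_0 .$$

Choose a rational ratio $v/u$ strictly between $\max\{1,\lambda\}$ and $\gamma/(\gamma-1)$. Scaling $u$ and $v$ together makes $h$ as large as required. ∎
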